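# A Short Proof of the Stramer–Tweedie Criteria for Exponential and Uniform Ergodicity of Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stramer and Tweedie gave criteria for the exponential and uniform ergodicity of a one-dimensional diffusion with a given stationary density, when the drift and variance behave like powers of $|x|$. We prove these criteria using only the change to natural scale and two supermartingales, with no small sets, drift theorems or spectral theory. The drift is taken to have a fixed sign in each tail, as is automatic when it is continuous. The proof also uncovers one boundary case, with outward linear drift, in which the original criterion wrongly predicts exponential ergodicity. We settle that case and prove the theorem as stated in all others.

KEYWORDS: diffusions, Langevin models, exponential ergodicity, uniform ergodicity, natural scale, coupling

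AMS Subject Classifications: 60J60, 60J25

## 1 Introduction

A density $\pi$ on $\mathbb R$ is stationary for many diffusions, and for simulation one wants to know which of them converge quickly. The main theorem of Stramer and Tweedie [17, Theorem 3.1] answers this when the drift and variance satisfy $|b(x)|\sim\alpha_b|x|^{\gamma_b}$ and $\sigma^2(x)\sim\alpha_s|x|^{\gamma_s}$, with $\gamma_b-\gamma_s+1\ge0$. It asserts that convergence is exponential exactly when $\gamma_b\ge1$ or $\gamma_b\ge\gamma_s/2$, and uniform in the starting point when $\gamma_b>1$.

Two routes to this result are known. The one in [17] establishes irreducibility and the Feller property, and applies the Meyn–Tweedie drift theorem [12] to several families of test functions. For necessity it transforms the process and appeals to Roberts and Tweedie [15]. Later work on tempered Langevin diffusions [1, 5, 13, 14] also relies on Lyapunov criteria.

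The other route uses the integral tests of Chen [2] and Mao [11], which cover more general coefficients. The test for exponential ergodicity rests on a weighted Hardy inequality, together with the equivalence of exponential ergodicity and a spectral gap.

We give a direct proof that needs neither theory. In natural scale the diffusion is a local martingale with variance rate $v(y)$, and the theorem reduces to comparing $v(y)$ with $y^2$. Both upper bounds follow from Itô's formula for the distance between two independent copies. The lower bound follows from a second moment and Chebyshev's inequality. One asymptotic formula then translates these bounds into the exponents $\gamma_b,\gamma_s$.

That formula shows that the statement in [17] fails when $\gamma_b=1$, $\gamma_s=2$ and $b(x)\sim\sigma^2(x)/(2x)$ in some tail. This cannot happen if the drift points inward. Theorem 4.1 includes the correction, and covers drifts of either direction provided the sign is fixed in each tail.

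The ingredients have a history. Coupling independent copies of a scalar diffusion is classical; see Lindvall [9] and Rogers and Williams [16, V.54]. Concave functions of a coupling distance are used by Chen and Li [3] and Eberle [4], and Mao [11] obtains uniform ergodicity from coupling times. Our lower bound is an instance of Hairer's comparison of stationary tails with the growth of moments [6, Section 3.3]; we prove the case we need. The contribution here is the short combined argument and the correction, rather than a new general test for ergodicity.

## 2 Diffusions in natural scale

We work in the setting of [17]. Let $X(t)$ solve
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),$$
and let $\pi$ be a positive probability density on $\mathbb R$. Our standing assumptions are:

(i) $b$ and $\sigma$ are measurable and locally bounded, and $\sigma^2$ is locally bounded away from zero;

(ii) $\log(\pi\sigma^2)$ is locally absolutely continuous, and almost everywhere
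$$b=\tfrac12\sigma^2\,\nabla\log(\pi\sigma^2);\tag{1}$$

(iii) the scale function $p(x)=\int_0^x[\pi(z)\sigma^2(z)]^{-1}dz$ satisfies $p(\pm\infty)=\pm\infty$.

For differentiable $\pi$ and $\sigma$, (1) is the relation $b=\frac12\sigma^2\nabla\log\pi+\sigma\sigma'$ of [17]. It can also be written as $p''=-2bp'/\sigma^2$.

We take as known the textbook construction of this process [8, Section 5.5], [7, Chapter 23]. The equation has a non-explosive weak solution, unique in law and strong Markov, and the normalized speed measure $\pi$ is invariant. We also use Itô's formula for $C^1$ functions with locally Lipschitz derivative. No convergence theorem is assumed.

By Itô's formula, $Y(t)=p(X(t))$ is a continuous local martingale with
$$d\langle Y\rangle(t)=v(Y(t))\,dt,\qquad v(p(x))=\sigma^2(x)\,p'(x)^2.\tag{2}$$
The function $v$ is locally bounded and locally bounded away from zero. Since $\pi/p'=1/(\sigma^2p'^2)$, the stationary law of $Y(t)$ is
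$$\mu(dy)=dy/v(y).\tag{3}$$

For $V\ge1$ write $\|\nu\|_V=\sup_{|g|\le V}|\nu(g)|$, and omit the subscript when $V\equiv1$. Let $P_X^t$ be the transition law of $X(t)$. The process is *$V$-uniformly ergodic* if, for some $R<\infty$ and $\rho<1$,
$$\|P_X^t(x,\cdot)-\pi\|_V\le R\,V(x)\rho^t,\qquad x\in\mathbb R,\ t\ge0.$$
It is *exponentially ergodic* if this holds for some finite $V$, and *uniformly ergodic* if it holds for $V\equiv1$. As $p$ is a homeomorphism of $\mathbb R$, we may study these properties for $Y(t)$ instead.

## 3 Exponential rates of convergence in natural scale

Both upper bounds come from the following estimate.

**Lemma 3.1** *Let $f:[0,\infty)\to[1,\infty)$ be twice continuously differentiable, and put $V(y)=f(|y|)$. Suppose that $\mu(V^2)<\infty$ and that, for some $\lambda>0$,*
$$v(y)f''(z)\le-2\lambda f(z)\qquad\text{whenever }0\le z\le2|y|.\tag{4}$$
*Then $Y(t)$ is $V$-uniformly ergodic.*

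**Proof** By (4), $f$ is concave. Being positive, it is also nondecreasing and subadditive.

Start $Y$ at $y$, and let $\tilde Y$ be an independent stationary copy. Let $T$ be their first meeting time, and put $Z=|Y-\tilde Y|$. The difference keeps its sign until $T$, so up to that time $Z$ is a local martingale with $d\langle Z\rangle=[v(Y)+v(\tilde Y)]\,dt$.

Since $Z\le2\max(|Y|,|\tilde Y|)$, (4) bounds the drift of $f(Z)$:
$$\tfrac12[v(Y)+v(\tilde Y)]f''(Z)\le-\lambda f(Z).$$
Thus $e^{\lambda t}f(Z(t))$, stopped at $T$, is a positive local supermartingale. Its initial mean is at most $V(y)+\mu(V)\le KV(y)$, where $K=1+\mu(V)$. By Fatou's lemma,
$$P(T>t)\le E[f(Z(t));\,T>t]\le KV(y)e^{-\lambda t}.\tag{5}$$

By the strong Markov property at $T$, the variables $Y(t)$ and $\tilde Y(t)$ have the same distribution on $\{T\le t\}$. Using $V(Y)\le f(Z)+V(\tilde Y)$, and then the Cauchy–Schwarz inequality and the stationarity of $\tilde Y$, we get
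$$\begin{aligned}\|P_Y^t(y,\cdot)-\mu\|_V&\le E[V(Y(t))+V(\tilde Y(t));\,T>t]\\&\le E[f(Z(t));\,T>t]+2\mu(V^2)^{1/2}P(T>t)^{1/2}.\end{aligned}$$
By (5), and since $V\ge1$, this is at most a constant times $V(y)e^{-\lambda t/2}$. $\square$

We can now read the rate of convergence from the growth of $v$.

**Proposition 3.2**

*(a) If $\liminf_{|y|\to\infty}v(y)/y^2>0$, then $Y(t)$ is $V$-uniformly ergodic for $V(y)=(1+|y|)^{1/3}$.*

*(b) If $\liminf_{|y|\to\infty}v(y)/[y^2(\log|y|)^{1+\delta}]>0$ for some $\delta>0$, then $Y(t)$ is uniformly ergodic.*

*(c) If $v(y)/y^2\to0$ in at least one tail, then there is no starting point $y$ for which $\|P_Y^t(y,\cdot)-\mu\|$ decays exponentially.*

**Proof** (a) For some $c>0$ we have $v(y)\ge c(1+2|y|)^2$ for all $y$. Take $f(z)=(1+z)^{1/3}$. Then $f''=-\frac29f/(1+z)^2$, which gives (4). By (3), $\mu(V^2)\le c^{-1}\int(1+|y|)^{-4/3}dy<\infty$, so Lemma 3.1 applies.

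(b) Let $h(z)=(e+z)^2[\log(e+z)]^{1+\delta}$, an increasing function. For some $c>0$ we have $v(y)\ge c\,h(2|y|)$ for all $y$. Take $f(z)=2-[\log(e+z)]^{-\delta}$. Then $1\le f\le2$ and $f''\le-\delta/h$, which gives (4). Lemma 3.1 now applies with a bounded $V$.

(c) By symmetry we may take the right tail. Suppose that $\|P_Y^t(y,\cdot)-\mu\|\le Ce^{-\lambda t}$ for all $t$, for some $y$ and some $\lambda>0$.

Choose $K>0$ with $v(u)\le\lambda(K+u^2)$ for all $u\ge0$, and put $G(u)=K+(u^+)^2$. Then $\frac12vG''\le\lambda G$, so $e^{-\lambda t}G(Y(t))$ is a positive local supermartingale and $E[G(Y(t))]\le G(y)e^{\lambda t}$. For $r>1$ choose $t$ with $e^{\lambda t}=r$. Chebyshev's inequality gives
$$\mu(r,\infty)\le P(Y(t)>r)+\frac Cr\le\frac{G(y)+C}{r}.$$
This is impossible, because by (3)
$$r\,\mu(r,\infty)=r\int_r^\infty\frac{du}{v(u)}\ge\inf_{u\ge r}\frac{u^2}{v(u)}\to\infty,\qquad r\to\infty.\qquad\square$$

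## 4 Exponential rates of convergence for power-law coefficients

The hypotheses in [17] are written in terms of $|b|$. We take them to include that $b$ has a fixed sign near each of $\pm\infty$, where the two signs may be chosen freely.

Under (6) below, this is automatic if $b$ is continuous. It is also automatic if (1) holds at every large $|x|$: then $2b/\sigma^2$ is a nonvanishing derivative there, and Darboux's theorem applies. Example 2 shows that the condition cannot be dropped for rougher drifts.

**Theorem 4.1** *Under the assumptions of Section 2, suppose that $b$ has a fixed sign near each of $\pm\infty$, and that as $|x|\to\infty$*
$$\frac{|b(x)|}{|x|^{\gamma_b}}\to\alpha_b>0,\qquad\frac{\sigma^2(x)}{|x|^{\gamma_s}}\to\alpha_s>0,\qquad\text{where }\gamma_b-\gamma_s+1\ge0.\tag{6}$$
*Call the coefficients* exceptional *if $\gamma_b=1$, $\gamma_s=2$ and $2xb(x)/\sigma^2(x)\to1$ in at least one tail. Then:*

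*(i) for non-exceptional coefficients, $X(t)$ is exponentially ergodic if and only if $\gamma_b\ge1$ or $\gamma_b\ge\gamma_s/2$, while for exceptional coefficients it is not exponentially ergodic;*

*(ii) if $\gamma_b>1$, then $X(t)$ is uniformly ergodic.*

**Proof** Put
$$\beta=\gamma_b-\gamma_s+1\ge0,\qquad\eta=2\gamma_b-\gamma_s=\beta+\gamma_b-1.$$
Since $\gamma_b\ge1$ implies $\eta\ge0$, the condition on the exponents in (i) is simply $\eta\ge0$.

We compute as $x\to+\infty$; the other tail is treated by reflection. By hypothesis, $-2x^{1-\beta}b/\sigma^2$ has a limit $\kappa=\pm2\alpha_b/\alpha_s\ne0$. From $p''=-2bp'/\sigma^2$ we have, almost everywhere,
$$(x^{1-\beta}p')'=\Big[(1-\beta)x^{-\beta}-\frac{2x^{1-\beta}b}{\sigma^2}\Big]p'=(\ell+o(1))\,p',$$
where $\ell=\kappa$ if $\beta>0$, and $\ell=\kappa+1$ if $\beta=0$. Integrate this and use $p(x)\to\infty$. With $y=p(x)$ and (2), we obtain
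$$\frac{p'(x)}{p(x)}=(\ell+o(1))\,x^{\beta-1},\qquad\frac{v(y)}{y^2}=\sigma^2(x)\frac{p'(x)^2}{p(x)^2}=(\alpha_s\ell^2+o(1))\,x^{\eta}.\tag{7}$$
Note that $\ell=0$ exactly when $\beta=0$ and $2xb/\sigma^2\to1$.

We first prove (ii). Here $\eta>\beta$, so we can choose $\delta>0$ with $(1+\delta)\beta<\eta$. Integrating the first formula in (7) gives $\log y=O(x^\beta\log x)$. Hence Proposition 3.2(b) applies once we know that $v(y)/y^2=x^{\eta+o(1)}$.

If $\ell\ne0$, this is immediate from (7). If $\ell=0$, then $p''/p'=(-1+o(1))/x$ and $p'/p=o(1/x)$. Thus $p'=x^{-1+o(1)}$ and $p=x^{o(1)}$, so that $v(y)/y^2=x^{\gamma_s-2+o(1)}$. Since $\beta=0$ we have $\gamma_s-2=\eta$, as required.

We now prove (i). If $\eta<0$, or if the coefficients are exceptional, then (7) gives $v(y)/y^2\to0$ in at least one tail. Proposition 3.2(c) then rules out exponential ergodicity.

Suppose instead that $\eta\ge0$ and the coefficients are not exceptional. By (ii) we may assume $\gamma_b\le1$. Then $\ell\ne0$ in both tails, since $\ell=0$ would force $\beta=0$, hence $\gamma_b=1$ and $\gamma_s=2$, and the coefficients would be exceptional. By (7), Proposition 3.2(a) applies. $\square$

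**Remark** The proof gives a little more. Whenever $X(t)$ is exponentially ergodic in Theorem 4.1, one can take $V=(1+|p|)^{1/3}$. Otherwise, exponential convergence in total variation fails from every starting point.

The next two examples show that neither qualification in Theorem 4.1 can be removed.

**Example 1** *Exceptional coefficients*

Write $u=\operatorname{arsinh}x$, and take
$$\pi(x)\propto\frac1{(1+u^2)\sqrt{1+x^2}},\qquad\sigma^2(x)=1+x^2,\qquad b(x)=\frac x2-\frac{u\sqrt{1+x^2}}{1+u^2}.$$
These functions are smooth and satisfy (1), and $p\propto u+u^3/3$ tends to $\pm\infty$. Also (6) holds with $\gamma_b=1$ and $\gamma_s=2$. So every hypothesis of [17, Theorem 3.1] is met, and that statement predicts exponential ergodicity.

However, $2xb/\sigma^2\to1$, and Theorem 4.1 shows that the prediction fails. As an independent check, $\operatorname{arsinh}X(t)$ is the Langevin diffusion for the Cauchy density, which is not exponentially ergodic by [15]. $\square$

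**Example 2** *A drift of oscillating sign*

Take $\sigma\equiv1$. Let $b$ switch between $1$ and $-1$ in such a way that $2\int_0^xb+\log(1+x^2)$ stays bounded, which is possible because $|\nabla\log(1+x^2)|\le1$. Then the assumptions of Section 2 hold with $\pi(x)\asymp(1+x^2)^{-1}$, and (6) holds with $\gamma_b=\gamma_s=0$.

Here $p'\asymp x^2$ and $|p|\asymp|x|^3$ in the tails, so $v(y)/y^2\asymp x^{-2}$. By Proposition 3.2(c) the process is not exponentially ergodic, although $\gamma_b\ge\gamma_s/2$. $\square$

Finally, Proposition 3.2 also yields the construction of uniformly ergodic diffusions in [17, Theorem 3.2]. That theorem concerns densities with $-\log\pi(x)\sim\alpha|x|^k$ for some $\alpha,k>0$, or with $\pi(x)\sim\alpha|x|^{-k}$ for some $\alpha>0$ and $k>2$. One driftless diffusion handles both cases. It belongs to the tempered family of [14]; see [5, 10] for related uniform bounds.

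**Theorem 4.2** *Let $\pi$ be a density on $\mathbb R$ that is locally bounded and locally bounded away from zero, with $\pi(x)=O(|x|^{-2-\varepsilon})$ as $|x|\to\infty$ for some $\varepsilon>0$. Then the diffusion with $b=0$ and $\sigma^2=1/\pi$ has stationary density $\pi$ and is uniformly ergodic.*

**Proof** The assumptions of Section 2 hold with $p(x)=x$ and $v=1/\pi$, and Proposition 3.2(b) applies. $\square$

The local bounds on $\pi$ lose no generality, since assumptions (i) and (ii) of Section 2 force them.
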